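# The Limits of Local Graph Propagation Computation: Exact Exponents and a Barrier at 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph propagation (GP) computation asks for the vector $f(\mathbf P)\mathbf e_s$, where $\mathbf P$ is the random walk matrix of an undirected graph. ChebyPush evaluates a degree-$K$ Chebyshev expansion to degree-normalized error $\epsilon$ in time $O(K^2/\epsilon)$, provided that the graph satisfies a stability assumption. We study what any randomized local algorithm can achieve without this assumption.

For every analytic $f$, we determine the exponent $p_f$ for which the worst-case output size is $\epsilon^{-p_f}$. We then give an algorithm, PilotPush, that attains this exponent for every $f$ holomorphic near a fixed lens, and in particular whenever $p_f<4-2\sqrt2\approx1.17$. This cannot be extended much further: for every $p\in[1.334,2)$, some $f$ with $p_f=p$ needs polynomially more queries than its output size.

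For degree-$K$ expansions and $1\le\kappa\le5/4$, we obtain the exact optimal base $b$ in a cost $O(b^K\epsilon^{-\kappa})$. It is $1+\sqrt2$ at $\kappa=1$ and about $1.70$ at $\kappa=5/4$.

## 1 Introduction

Graph propagation underlies node ranking, local clustering and spectral graph neural networks. Personalized PageRank and heat kernel PageRank are averages of random walk distributions, and push methods compute them in time independent of the graph size [2, 3]. General spectral filters [4] combine walks with large coefficients of both signs, and their local complexity is much less understood.

Yang, Li, Liao, Lin and Wang [1] proposed ChebyPush for general GP functions. It runs the Chebyshev recurrence only on nodes with large values. Its $O(K^2/\epsilon)$ bound assumes that $\|T_k(\mathbf P)\|_1$ is bounded by a universal constant. This is a real restriction: on a $d$-regular tree, $T_k(\mathbf P)\mathbf e_s$ has mass $(2-2/d)^{k-1}$ at distance $k$. How much of the bound can be recovered on all graphs, by any algorithm?

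We identify two obstacles. The answer may have many large entries, all of which must be written down. In addition, many small entries may refocus into a large entry at an unknown node, which must be found. We measure the first obstacle exactly. The second turns out to be harmless when the output exponent is small, and can be dominant just above $4/3$. Our contributions are as follows.

**An exact output-size bound.** We prove that $p_f=2/(1+\theta_f)$, where $\theta_f$ indexes the largest region of an explicit family to which $f$ extends holomorphically (Theorem 3.4).

**A matching algorithm.** PilotPush follows a push phase by a particle search for the nodes where the discarded values refocus. Its exponent is optimal among all randomized algorithms whenever $f$ is holomorphic near the lens $\{|z\pm\mathrm i|\le\sqrt2\}$ (Corollary 4.4).

**A lower bound beyond the output size.** We hide one large entry in a signed Ramanujan graph. For every $p\in[1.334,2)$, this gives a function with output exponent $p$ and strictly larger query exponent (Theorem 5.1 and Corollary 5.5).

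**The unconditional form of the ChebyPush bound.** If the cost is to remain linear in $1/\epsilon$, then $K^2$ must be replaced by $(1+\sqrt2)^{K}$, up to subexponential factors. We determine the best base for each accuracy exponent $\kappa\in[1,5/4]$ (Theorem 6.1).

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple, undirected and unweighted, with no isolated nodes. Let $\mathbf A$ be the adjacency matrix, $\mathbf D$ the degree matrix, and $\mathbf P=\mathbf A\mathbf D^{-1}$. We use degree-normalized vectors. With $\mathbf W=\mathbf D^{-1}\mathbf A$ and $\delta_s=\mathbf e_s/d_s$, we have
$$\mathbf D^{-1}f(\mathbf P)\mathbf e_s=f(\mathbf W)\delta_s .$$
Put $\|x\|_p^p=\sum_ud_u|x(u)|^p$ and $\|x\|_\infty=\max_u|x(u)|$. The matrix $\mathbf W$ is a contraction in each of these norms and is self-adjoint for $p=2$. Also $\|x\|_\infty\le\|x\|_p$ and $\|\delta_s\|_p\le1$.

A *GP function* is a nonconstant function $f$, possibly complex-valued, that is holomorphic near $[-1,1]$. Equivalently, its Chebyshev coefficients decay geometrically. Unlike [1], we do not require the Taylor series to converge on $[-1,1]$. The polynomials of Section 6 satisfy both definitions.

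**Definition 2.1 (Exponents).** A *local algorithm* receives $s$ and $\epsilon\in(0,1)$, makes degree and neighbor queries, and lists the nonzero entries of a vector $\hat x$. On every graph, it must achieve $\|\hat x-f(\mathbf W)\delta_s\|_\infty\le\epsilon$ with probability at least $2/3$. Its *cost* is the worst-case number of queries plus listed entries.

- The *query exponent* $\kappa_f$ is the infimum of all $\kappa$ for which cost $O(\epsilon^{-\kappa})$ is achievable.
- The *output exponent* $p_f$ is the infimum of all $p$ for which $f(\mathbf W)\delta_s$ has $O(\epsilon^{-p})$ entries of modulus above $\epsilon$, uniformly over graphs and sources.

Clearly $\kappa_f\ge p_f$. Repetition and coordinatewise medians reduce the failure probability. Our upper bounds also bound the running time, with unit-cost arithmetic and dictionary operations and with graph-independent coefficients precomputed. The notation $\tilde O$ hides polylogarithmic factors.

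**Definition 2.2 (Regions).** For $a\ge0$ and $\theta,\omega\in(0,1)$, let
$$E_{a,\theta}=\Big\{\frac{\cosh(t+\mathrm i\varphi)}{\cosh a}:|t|\le\theta a,\ \varphi\in\mathbb R\Big\},\qquad \Omega_\theta=\bigcup_{a\ge0}E_{a,\theta},$$
$$\mathcal L_\omega=\{\tanh w:|\operatorname{Im}w|\le\pi\omega/4\}\cup\{\pm1\}.$$
Let $\theta_f$ be the supremum of all $\theta$ such that $f$ extends holomorphically to a neighborhood of $\Omega_\theta$. Define $\omega_f$ in the same way from $\mathcal L_\omega$.

The set $E_{a,\theta}$ is a filled ellipse, and $E_{0,\theta}=[-1,1]$. The lens $\mathcal L_{1/2}$ is the intersection of the discs $|z\pm\mathrm i|\le\sqrt2$. Both families shrink to $[-1,1]$, so $\theta_f,\omega_f>0$. We write
$$h(\theta)=\sup_{a>0}\frac{\sinh\theta a}{\cosh a},\qquad R(\theta)=h(\theta)+\sqrt{1+h(\theta)^2}.$$
The height $h(\theta)$ of $\Omega_\theta$ is continuous and strictly increasing. Moreover, $h(1/2)=1/\sqrt8$ and $h(1)=1$.

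Let $\mathcal B_R$ be the filled ellipse with foci $\pm1$ whose semi-axes sum to $R$. We use three classical facts [5]:

- A degree-$K$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $R^K$ on $\mathcal B_R$.
- Its derivative is bounded by $K^2$ on $[-1,1]$ (Markov's inequality).
- If $z\in\partial\mathcal B_R$, the Chebyshev coefficients of $1/(z-x)$ are $O(R^{-k})$.

### 2.2 Existing Solutions and Their Limitations

**Algorithms.** Push [2] and its randomized variant [3] rely on the Taylor expansion. For a bounded degree-$K$ polynomial, Push costs $\mathrm{poly}(K)(1+\sqrt2)^K/\epsilon$. If $f$ has a pole inside the unit disc, the Taylor series diverges. ChebyPush avoids this, but its guarantee is conditional. Recent work gives time $\epsilon^{-1-o(1)}$ for PageRank [6], and tight bounds in unweighted $\ell_p$ norms for nonnegative mixtures of walks [7]. These results do not cover filters with cancellation.

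**Lower bounds.** Montanaro and Shao [8] prove that estimating an entry of a function of a sparse Hermitian matrix needs exponentially many queries in the approximate degree. Their matrices are weighted, and their upper and lower bounds have different bases. Li, Liao and Yang [9] prove a $2^{\Omega(1/\epsilon)}$ bound for spectral density estimation on unweighted graphs, also tight only up to a constant in the exponent. We know of no published result that determines a randomized exponent $\kappa_f>1$, or the optimal base for bounded polynomials, in the model of Definition 2.1.

## 3 An Exact Output-Size Bound

We first show that $\Omega_\theta$ controls $\mathbf W$ in the norm $p=2/(1+\theta)$. We then construct graphs on which this control is sharp.

### 3.1 Half-Plane Expansion of GP Functions

**Lemma 3.1.**

1. The set $\Omega_\theta$ is compact and convex, and $\Omega_\theta\subseteq\mathcal B_{R(\theta)}$.
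2. We have $\mathcal L_{1/2}\subseteq\Omega_{1/\sqrt2}$ and $\mathcal L_{1/2}\subseteq\mathcal B_{R(3/5)}$.

*Proof.* (1) The ellipses shrink to $0$ as $a\to\infty$, which gives compactness. The squared support function of $E_{a,\theta}$ in direction $\varphi$ is
$$\frac{\cos^2\varphi+\sinh^2\theta a}{1+\sinh^2a}.\tag{1}$$
This is at most $\cos^2\varphi+h(\theta)^2$, the squared support function of $\mathcal B_{R(\theta)}$.

As a function of $\sinh^2a$, the numerator of (1) has derivative $\theta\sinh(2\theta a)/\sinh(2a)$, which is strictly decreasing. So (1) is a strictly concave function divided by a positive affine one, and it has a unique maximizer. Every nonzero real linear functional therefore has a unique maximizer on $\Omega_\theta$. It follows that every boundary point of the convex hull lies in $\Omega_\theta$. Since $\Omega_\theta$ is star-shaped about $0$, it is convex.

(2) The support function of the lens is $|\cos\varphi|$ when $|\sin\varphi|\le1/\sqrt2$, and both inclusions are clear in these directions. Otherwise write $|\sin\varphi|=(1+x)/\sqrt2$ with $0<x\le\sqrt2-1$. The squared support function is then $(1-x)^2/2=\cos^2\varphi+x^2$.

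Taking $a=\ln4$ shows that $h(3/5)>0.43>x$, which gives the second inclusion. For the first, by (1) we need an $a$ with
$$2\sinh^2(a/\sqrt2)\ge2x^2+(1-x)^2\sinh^2a .$$
Take $a^2=3x$. The left side is at least $3x$. Since $\sinh^2a\le a^2e^{a^2/3}$, the right side is at most $2x^2+3x(1-x)\le3x$. ∎

We now describe the expansion. Let $\mathcal K\supseteq[-1,1]$ be compact and convex, and let $F$ be holomorphic near $\mathcal K$. Take a contour $\Gamma$, disjoint from $\mathcal K$, on which Cauchy's formula represents $F$ on $\mathcal K$. Cut $\Gamma$ into finitely many arcs $\Gamma_i$, each separated from $\mathcal K$ by a line:
$$\max_{w\in\mathcal K}\operatorname{Re}(\nu_iw)<\ell_i\le\min_{z\in\Gamma_i}\operatorname{Re}(\nu_iz),\qquad|\nu_i|=1 .$$
Put $M_i(x)=1+\tau(\nu_ix-\ell_i)$. Then $|M_i|\ge1$ on $\Gamma_i$, and $|M_i|<1$ on $\mathcal K$ for small $\tau>0$. Iterating the identity
$$\frac1{z-x}=\frac{\tau\nu_i}{M_i(z)}+\frac{M_i(x)}{M_i(z)}\cdot\frac1{z-x}\tag{2}$$
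gives, for $x\in\mathcal K$,
$$F(x)=\sum_i\sum_{j\ge0}c_{ij}M_i(x)^j,\qquad c_{ij}=\frac{\tau\nu_i}{2\pi\mathrm i}\int_{\Gamma_i}\frac{F(z)\,dz}{M_i(z)^{j+1}}=O\big(\max_\Gamma|F|\big).\tag{3}$$

The next proof uses the two-point reduction from the theory of symmetric Markov semigroups [10, 11].

**Lemma 3.2.** Let $\mathcal K=\Omega_\theta$ and $p=2/(1+\theta)$. For small $\tau$ there is $\gamma_0<1$ such that $\|M_i(\mathbf W)\|_{p\to p}\le\gamma_0$ for all $i$ and all graphs.

*Proof.* Let $\|x\|_p=1$, and let $x^*(y)=\sum_ud_uy(u)\overline{x(u)}|x(u)|^{p-2}$, omitting nodes with $x(u)=0$. This functional has norm one, and $x^*(x)=1$.

Both $x^*(x)$ and $x^*(\mathbf Wx)$ are sums over edges. For an edge $\{u,v\}$, write $|x(u)|^p=me^{-a}$ and $|x(v)|^p=me^{a}$ with $a\ge0$, and let $\varphi=\arg(x(v)/x(u))$. The edge contributes $2m\cosh a$ to the first sum and $2m\cosh(\theta a+\mathrm i\varphi)$ to the second. If $x$ vanishes at an endpoint, the edge contributes $0$ to the second sum. Hence $x^*(\mathbf Wx)$ is a convex combination of points of $\Omega_\theta$.

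Let $\mathbf B=\nu_i\mathbf W-\ell_i\mathbf I$. Then $\operatorname{Re}x^*(\mathbf Bx)\le-g$ for a constant $g>0$, so $\|(\mathbf I-\tau\mathbf B)x\|_p\ge1+\tau g$. Therefore
$$\|\mathbf I+\tau\mathbf B\|=\|(\mathbf I-\tau\mathbf B)^{-1}(\mathbf I-\tau^2\mathbf B^2)\|\le\frac{1+\tau^2(1+\ell_i)^2}{1+\tau g},$$
which is below $1$ for small $\tau$. ∎

### 3.2 The Hard Graphs

When $e^{2a}$ is an integer, $E_{a,\theta}$ is an $\ell_p$ spectrum of the regular tree with that branching number [12]. To reach every real $a>0$ we use antitrees [13].

Let $n_{-1}=0$ and $n_j=\lceil e^{aj}\rceil$ for $j\ge0$. The graph $H_{a,L}$ has layers $0,\dots,L-1$ of sizes $n_0,\dots,n_{L-1}$, with consecutive layers completely joined. Each node of layer $L-1$ also has $n_L$ private leaves. The source is the single node of layer $0$. There are $w_L=n_{L-1}n_L=\Theta(e^{2aL})$ leaves.

Define $\zeta=\zeta_a(z)$ by $2z\cosh a=\zeta+1/\zeta$ and $|\zeta|<1$. The boundary of $E_{a,\theta}$ corresponds to $|\zeta|=e^{-a\theta}$, and its exterior to smaller $|\zeta|$.

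**Lemma 3.3.** Let $x_L(z)$ be the common value of $(z-\mathbf W)^{-1}\delta_s$ on the leaves of $H_{a,L}$. There is a holomorphic, nowhere zero function $\Psi$ on $\mathbb C\setminus[-1,1]$ such that
$$n_Lx_L(z)=\zeta^L\big(\Psi(z)+O(e^{-a\theta L})\big).$$
This holds uniformly on compact subsets of $\mathbb C\setminus[-1,1]$ on which $|\zeta|\le e^{-a\theta}$, for any $\theta\in(0,1)$.

*Proof.* The vector has a constant value $x_j$ on layer $j$. These values satisfy $x_{L-1}=zx_L$ and
$$z(n_{j-1}+n_{j+1})x_j-n_{j-1}x_{j-1}-n_{j+1}x_{j+1}=\mathbb 1[j=0],\qquad0\le j<L .$$
Let $\phi_j(z)$ solve the homogeneous recurrence with $\phi_0=1$ and $\phi_1=z$. The Wronskian $n_jn_{j+1}(x_j\phi_{j+1}-x_{j+1}\phi_j)$ is constant, and it equals $1$ at $j=0$. At $j=L-1$ this gives
$$x_L=\frac1{w_L(z\phi_L-\phi_{L-1})}.\tag{4}$$

Put $v_j=\zeta^jn_j\phi_j$ and $\Delta_j=v_j-v_{j-1}$, with $v_{-1}=0$. Write $(n_{j-1}+n_{j+1})/n_j=2(1+e_j)\cosh a$, so that $e_j=O(e^{-aj})$. The recurrence becomes
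$$\Delta_{j+1}=\zeta^2\Delta_j+e_j(1+\zeta^2)v_j,\qquad\Delta_0=1 .$$
It implies $|v_{j+1}|\le(1+2\sum_{i\le j}|e_i||v_i|)/(1-|\zeta|^2)$. By Gronwall's inequality, the $v_j$ are uniformly bounded on $|\zeta|\le e^{-a\theta}$. The recurrence then gives $\Delta_j=O(e^{-a\theta j})$. Thus $v_j=v+O(e^{-a\theta j})$ for a function $v$ holomorphic on $|\zeta|<1$.

Every zero of $\phi_j$ is an eigenvalue of a principal submatrix of a walk matrix, so it lies in $[-1,1]$. At $\zeta=0$ we have $v=\prod_j(1+e_j)>0$. By Hurwitz's theorem, $v\ne0$ for $z\notin[-1,1]$.

Finally, (4) reads $n_Lx_L=\zeta^L/(zv_Ln_{L-1}/n_L-\zeta v_{L-1})$. The lemma follows with $\Psi=1/\big(v\,(ze^{-a}-\zeta)\big)$, because $ze^{-a}=\zeta$ only at $z=\pm1$. ∎

### 3.3 The Output Exponent

**Theorem 3.4.** Every GP function satisfies $\kappa_f\ge p_f=2/(1+\theta_f)$.

*Proof.* Let $\theta<\theta_f$ and $p=2/(1+\theta)$. By (3) and Lemma 3.2, $\|f(\mathbf W)\delta_s\|_p=O(1)$. Hence $p_f\le p$. It remains to bound $p_f$ from below.

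*The case $\theta_f=1$.* Some Chebyshev coefficient $c_j$ of $f$ with $j\ge1$ is nonzero. Join $n$ paths of length $\ell$ at $s$. For $k\le\ell$, the vector $T_k(\mathbf P)\mathbf e_s$ is the uniform distribution on layer $k$. For larger $k$, it is uniform on some layer. So for large $\ell$, all $n$ nodes of layer $j$ have normalized value at least $|c_j|/(4n)$ in modulus. Thus $p_f\ge1$.

*The case $\theta_f<1$.* Suppose that $p_f<2/(1+\theta'')$ for some $\theta''\in(\theta_f,1)$. Choose $\theta'\in(\theta_f/2,\theta_f)$, and put $\theta^*=\min(\theta'',2\theta')>\theta_f$. Take a convex polygon $\Pi$ that contains $\Omega_{\theta'}$ in its interior and near which $f$ is holomorphic.

Fix $a>0$. All $w_L$ leaves of $H_{a,L}$ carry the value $\frac1{2\pi\mathrm i}\oint_{\partial\Pi}fx_L\,dz$. By our supposition, this value is $O(e^{-a(1+\theta'')L})$. Since $|\zeta|\le e^{-a\theta'}$ on $\partial\Pi$, Lemma 3.3 gives
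$$I_L:=\frac1{2\pi\mathrm i}\oint_{\partial\Pi}f\,\Psi\,\zeta^L\,dz=O(e^{-a\theta^*L}).$$

The curve $C=\zeta(\partial\Pi)$ is a Jordan curve whose inside corresponds to the exterior of $\Pi$. Near $C$, Cauchy's formula splits $\Phi=f\Psi\,dz/d\zeta$ as $\Phi_{\rm in}+\Phi_{\rm out}$. Here $\Phi_{\rm in}$ is holomorphic on and inside $C$, while $\Phi_{\rm out}$ is holomorphic on and outside $C$ and vanishes at infinity.

The Laurent coefficients of $\Phi_{\rm out}$ at infinity are $\pm I_L$, so its Laurent series converges for $|\zeta|>e^{-a\theta^*}$. The part of this domain outside $C$ is connected, because $\Pi\cap E_{a,\theta^*}$ is convex and contains the focal segment in its interior. The series therefore continues $\Phi_{\rm out}$, and hence continues $\Phi$ to the part of the domain inside $C$. Dividing by the nonvanishing function $\Psi\,dz/d\zeta$ extends $f$ to the interior of $E_{a,\theta^*}$.

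This holds for every $a>0$. These interiors and the interior of $\Pi$ are convex neighborhoods of $0$, so the extensions agree on overlaps. Their union contains $\Omega_\theta$ for every $\theta<\theta^*$. This contradicts $\theta^*>\theta_f$. ∎

PageRank and heat kernel PageRank have $p_f=1$. Every value in $(1,2)$ also occurs, since $f(x)=1/(\mathrm ih(\theta)-x)$ has $\theta_f=\theta$.

## 4 A Matching Randomized Push Method

By Lemma 3.2, pushing with threshold $\epsilon$ along the expansion (3) takes time $O(\epsilon^{-p})$. This alone does not give error $\epsilon$, because the discarded values can add up coherently later. A given node can be checked with random walks, as in bidirectional PageRank estimation [14]. The difficulty is to learn which nodes to check.

### 4.1 Two-Point Transport

We move a particle so that its distribution dominates the squared modulus of the evolving vector. The idea comes from Bell's jump process [15] and from gate-by-gate sampling of quantum circuits [16]. We need a version that tolerates unbounded degrees, non-unitary steps and additive noise.

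A random node $X$ has *density* $\lambda(u)=\Pr[X=u]/d_u$. We say that $X$ *covers* a vector $\psi$ with *scale* $Z$ and *slack* $\xi$ if
$$|\psi(u)|\le Z\sqrt{\lambda(u)}+\xi\quad\text{for all }u .$$
An *$\eta$-oracle* for $\psi$ returns independent estimates of any requested entry, with expected absolute error at most $\eta$.

Let $\mathbf Q$ be a Markov matrix with $d_u\mathbf Q(u,v)=d_v\mathbf Q(v,u)$, and let $\alpha,\beta\in\mathbb C$. A *transport step* from $X=u$ proceeds as follows.

1. Draw $v\sim\mathbf Q(u,\cdot)$, and obtain estimates $\hat\psi_u,\hat\psi_v$ from the oracle.
2. Put $\hat A=\alpha\hat\psi_u+\beta\hat\psi_v$ and $\hat B=\alpha\hat\psi_v+\beta\hat\psi_u$.
3. Stay at $u$ with probability $\pi_{uv}=|\hat A|^2/(|\hat A|^2+|\hat B|^2)$, and otherwise move to $v$. Read $0/0$ as $1/2$.

**Lemma 4.1.** Let $\gamma=\max|\alpha\pm\beta|$, and let $X$ cover $\psi$ with scale $Z$ and slack $\xi$. After a transport step with an $\eta$-oracle, the particle covers $(\alpha\mathbf I+\beta\mathbf Q)\psi$ with scale $\gamma Z$ and slack $\gamma(\sqrt2\,\xi+4\eta)$.

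*Proof.* The variables $1-\pi_{vu}$ and $\pi_{uv}$ have the same law. By reversibility, the new density is
$$\lambda'(u)=\mathbb E\big[\pi_{uv}(\lambda(u)+\lambda(v))\big],\qquad v\sim\mathbf Q(u,\cdot).$$
Let $A,B$ be the noise-free versions of $\hat A,\hat B$, and let $e$ be the Euclidean distance between the two pairs. The map $(\psi(u),\psi(v))\mapsto(A,B)$ has Euclidean norm $\gamma$, so $\mathbb Ee\le2\gamma\eta$. Moreover,
$$|A|\le|\hat A|+e\le\sqrt{\pi_{uv}}\sqrt{|A|^2+|B|^2}+2e\le\gamma Z\sqrt{\pi_{uv}(\lambda(u)+\lambda(v))}+\sqrt2\gamma\xi+2e .$$
Take expectations. We have $\mathbb EA=((\alpha\mathbf I+\beta\mathbf Q)\psi)(u)$, and Jensen's inequality bounds the first term on the right by $\gamma Z\sqrt{\lambda'(u)}$. ∎

### 4.2 Finding the Large Entries

Fix $\mu\in(0,1)$ and let $q(x)=\operatorname{artanh}(\mu x)/\operatorname{artanh}\mu$. Its Taylor coefficients are nonnegative, sum to $1$ and decay geometrically. Thus $\mathbf Q=q(\mathbf W)$ is a reversible Markov matrix, and a $\mathbf Q$-step takes $O(1)$ expected queries.

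Iterating Lemma 4.1 directly would let the slack grow too fast. We avoid this by periodically removing the part of the vector that lies below the slack.

**Lemma 4.2.** Fix $g(x)=\alpha+\beta q(x)$, let $\gamma=\max|\alpha\pm\beta|>0$, and fix $\Lambda>\max_{|x|\le1}|g(x)|$. Given an explicit vector $r$, an integer $J\ge0$ and $\epsilon>0$, put
$$N_1=1+\frac{\gamma^{2J}\|r\|_2^2}{\epsilon^2},\qquad N_2=1+\frac{\Lambda^{2J}\|r\|_\infty^2}{\epsilon^2}.$$
With probability $1-\delta$, we can compute $g(\mathbf W)^Jr$ to $\infty$-error $\epsilon$ in expected time
$$O\big(|\operatorname{supp}r|+N_1N_2(J+1)\log^2(2N_1/\delta)\big).$$

*Proof.* Assume $r\neq0$, and write $\psi_j=g(\mathbf W)^jr$.

*Evaluating an entry.* Choose $R_0\in(1,1/\mu)$ such that $\Lambda_0=\max_{|x|=R_0}|g(x)|<\Lambda$. The Taylor coefficients $m_l$ of $g^j$ satisfy $|m_l|\le\Lambda_0^jR_0^{-l}$. To estimate $(g(\mathbf W)^jy)(u)$, draw $l$ with probability $P_l=(1-1/R_0)R_0^{-l}$. Walk $l$ steps from $u$ to a node $v$, and return $m_ly(v)/P_l$.

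This estimate is unbiased and takes $O(1)$ expected time. It is bounded by $C\Lambda_0^j\|y\|_\infty$, where $C=R_0/(R_0-1)$. In particular, $\|g(\mathbf W)^j\|_{\infty\to\infty}\le C\Lambda_0^j$.

Let $\xi_j=\frac\epsilon2\Lambda^{j-J}$. For any constant $c>0$, averaging $O(N_2)$ such estimates gives a $c\xi_j$-oracle for $\psi_j$.

*Moving one particle.* Fix a constant $n$ with $C\Lambda_0^n\le\Lambda^n/2$. For $j\equiv J\pmod n$, we maintain that the particle covers $\psi_j$ with scale $\gamma^j\|r\|_2$ and slack $\xi_j$.

Start from the density $|r|^2/\|r\|_2^2$, which covers $r$ with slack $0$. Then take $J\bmod n$ transport steps. For small enough $c$, Lemma 4.1 establishes the invariant.

Suppose it holds at $j$. Let $y$ be obtained by projecting each entry of $\psi_j$ onto the disc of radius $\xi_j$, and put $\chi=\psi_j-y$. Then $|\chi|=(|\psi_j|-\xi_j)_+$, so the particle covers $\chi$ with slack $0$.

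For $i<n$ we have $g(\mathbf W)^i\chi=\psi_{j+i}-g(\mathbf W)^iy$. For any constant $c'>0$, this vector has a $c'\xi_j$-oracle of cost $O(N_2)$. The first term was treated above. The second needs only $O(1)$ walks, because $\|y\|_\infty\le\xi_j$. At the end of each walk we estimate $\psi_j$ and apply the projection, which is $1$-Lipschitz.

Take $n$ transport steps with these oracles. For small $c'$, the particle now covers $g(\mathbf W)^n\chi$ with scale $\gamma^{j+n}\|r\|_2$ and slack $\xi_{j+n}/2$. Since $\|g(\mathbf W)^ny\|_\infty\le\xi_{j+n}/2$, the invariant holds at $j+n$.

*Collecting the output.* At most $N_1$ nodes have $|\psi_J(u)|>\epsilon$. By the invariant, a particle ends at any given one of them with probability at least $1/(4N_1)$. Hence $O(N_1\log(2N_1/\delta))$ independent particles find them all with probability $1-\delta/2$. Estimate each endpoint with $O(N_2\log(2N_1/\delta))$ walks, and output $0$ elsewhere. Hoeffding's inequality completes the proof. ∎

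### 4.3 PilotPush and Its Theoretical Analysis

Fix $\theta\in(0,1)$, $\omega\in(0,1/2]$ and an open set $U\supset\Omega_\theta\cup\mathcal L_\omega$. Let $f$ be holomorphic on $U$. Take a Cauchy contour $\Gamma\subset U$ around this union and disjoint from it, and form (3) with $\mathcal K=\Omega_\theta$. Define
$$F_{ij}(x)=\frac1{2\pi\mathrm i}\int_{\Gamma_i}\frac{f(z)\,dz}{M_i(z)^j\,(z-x)} .$$

**Algorithm 1: PilotPush** with budget $V$.

1. Set $\hat x=0$ and $\rho=V^{-(1+\theta)/2}$.
2. For each arc $i$, start from $x=\delta_s$. For $j=0,1,\dots$, while $x\ne0$:
   - let $r_{ij}$ be the part of $x$ on entries of modulus at most $\rho$;
   - add $c_{ij}(x-r_{ij})$ to $\hat x$;
   - replace $x$ by $M_i(\mathbf W)(x-r_{ij})$.
3. Estimate each $F_{ij}(\mathbf W)r_{ij}$ with Lemma 4.2, as specified below, and add the estimates to $\hat x$.

**Theorem 4.3.** If $|f|\le1$ on $U$, then PilotPush achieves error $\epsilon$ in time $\tilde O(\epsilon^{-1/(\theta/2+\omega)})$. The hidden constants depend only on $\theta$, $\omega$ and $U$.

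*Proof.* *Step 2.* Let $p=2/(1+\theta)$, so that $\rho^{-p}=V$. By Lemma 3.2, $\|x\|_p\le\gamma_0^j$ in round $j$. The nodes pushed in that round thus have total degree at most $V\gamma_0^{jp}$. Step 2 takes $O(\log V)$ rounds and time $O(V)$. Each residual satisfies
$$\|r_{ij}\|_\infty\le\rho,\qquad\|r_{ij}\|_2^2\le\rho^{2-p}=V\rho^2 .$$
Applying (2) in every round shows that, after Step 2,
$$f(\mathbf W)\delta_s=\hat x+\sum_{i,j}F_{ij}(\mathbf W)r_{ij}.$$

*Expanding the residual functions.* The $F_{ij}$ are holomorphic and uniformly bounded on a fixed neighborhood of $\mathcal L_\omega$. Choose $\mu$ so close to $1$ that this neighborhood contains $\mu^{-1}\mathcal L_\omega$. Put $y_0=\pi/(4\operatorname{artanh}\mu)$ and
$$\mathcal K_t=\{w:|\operatorname{Re}w|\le1,\ |\operatorname{Im}w|\le ty_0\}.$$
Then $q([-1,1])=\mathcal K_0$, and $q$ maps the closed unit disc into $\mathcal K_1$. Also $q^{-1}(\mathcal K_\omega)\subset\mu^{-1}\mathcal L_\omega$.

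Apply (3) to $F_{ij}\circ q^{-1}$ with $\mathcal K=\mathcal K_\omega$. This writes $F_{ij}$ as a sum of $O(1)$ series $\sum_Jc_Jg^J$, where $c_J=O(1)$ and $g=1+\tau(\nu q-\ell)$. The functions $g$ do not depend on $f$, $i$ or $j$.

Fix one such $g$. The quantity $k_t=\max_{\mathcal K_t}\operatorname{Re}(\nu w)$ is affine in $t$, and $k_\omega<\ell$. The parameters of Lemma 4.2 can be taken as
$$\gamma=1+\tau(k_0-\ell)+O(\tau^2),\qquad\Lambda=1+\tau(k_1-\ell)+O(\tau^2).$$
For small $\tau$ we therefore have $\gamma<1$ and $\gamma^{1-\omega}\Lambda^\omega\le1$.

*Step 3.* Let $r=r_{ij}$ and $\epsilon_0=\rho V^{1/2-\omega}=V^{-\theta/2-\omega}$. Discard all terms with $\gamma^J<V^{-\omega}$. Since $\|g(\mathbf W)^Jr\|_\infty\le\gamma^J\sqrt V\rho$, they sum to $O(\epsilon_0)$.

Compute each of the remaining $O(\log V)$ terms by Lemma 4.2, with error $\epsilon_0$ and failure probability $1/V$. For these terms,
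$$(\gamma\Lambda)^J\le\gamma^{-J(1-2\omega)/\omega}\le V^{1-2\omega},\qquad N_1\le2\gamma^{2J}V^{2\omega},\qquad N_2\le1+\Lambda^{2J}V^{2\omega-1}.$$
Hence $N_1N_2\le2V^{2\omega}+2V\le4V$.

The total error is $O(\epsilon_0\log^2V)$, and the expected time is $\tilde O(V)$. Choose $V$ accordingly, and abort after ten times the bound on the expected time. ∎

**Corollary 4.4.** Every GP function satisfies
$$\frac2{1+\theta_f}\le\kappa_f\le\frac2{\min(2\omega_f,1)+\theta_f}.$$
Thus $\kappa_f=p_f$ whenever $\omega_f\ge1/2$. This holds in particular whenever $p_f<4-2\sqrt2$.

*Proof.* Extensions of $f$ to convex neighborhoods of $\Omega_\theta$ and $\mathcal L_\omega$ agree on their intersection. So Theorems 3.4 and 4.3 give the two bounds. If $p_f<4-2\sqrt2$, then $\theta_f>1/\sqrt2$, and Lemma 3.1 gives $\omega_f\ge1/2$. ∎

## 5 A Lower Bound Beyond the Output Size

Corollary 4.4 might suggest that $\kappa_f=p_f$ always holds. We now show that it can fail just above $p_f=4/3$.

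**Theorem 5.1.** Let $c\equiv1\pmod4$ be prime and $a=\frac12\ln c$. Let $z$ be a nonreal point of $\partial E_{a,\vartheta}$, where $0<\vartheta<1/2$. Then $f(x)=1/(z-x)$ satisfies
$$\frac1{\kappa_f}\le\frac1{p_f}-\frac{1-2\vartheta}6 .$$

Put $d=c+1$. We use the theorem of Lubotzky, Phillips and Sarnak [17]. For infinitely many $N$, there is a connected bipartite $d$-regular graph $X$ on $N$ nodes with girth at least $\frac43\log_cN-O(1)$, all of whose eigenvalues other than $\pm d$ have modulus at most $2\sqrt c$.

Choose an integer $K=\Theta(\log N)$ such that the Chebyshev coefficients of $f$ satisfy $\sum_{k>K}k^2|c_k|\le N^{-2}$. In the *sign problem*, $X$ is known, but its edges carry unknown signs $\sigma$ and its nodes carry unknown signs $r$. A query reveals one sign. The goal is to approximate
$$y=\mathbf Gr,\qquad\mathbf G=\big((d+1/K)z\,\mathbf I-\mathbf A_\sigma\big)^{-1},$$
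where $\mathbf A_\sigma$ is the signed adjacency matrix. Since $z$ is nonreal, $\mathbf G$ has Euclidean operator norm $O(1)$.

### 5.1 Reduction from the Sign Problem

**Lemma 5.2.** Let $\kappa>\kappa_f$, $\theta_f<\theta_1<1$ and $1\le H\le\sqrt N$. The sign problem can be solved to $\infty$-error $H$, with probability $0.99$, using $\tilde O\big((N^{(1+\theta_1)/2}/H)^\kappa\big)$ queries.

*Proof.* *A weighted graph.* Choose $a_1>0$ with $z\in E_{a_1,\theta_1}$. Take the smallest $H_{a_1,L_1}$ with at least $N$ leaves; it has $O(N)$ leaves. Join $N$ of its leaves to distinct nodes of $X$, and each other leaf to a new node. Call these edges *links*.

Each edge has a weight, which counts toward degrees, and a signed weight, which enters the adjacency matrix. For $\lambda\in[-1,1]$, assign them as follows.

| Edge | Weight | Signed weight |
|---|---|---|
| in the antitree | $1$ | $1$ |
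| edge $e$ of $X$ | $1$ | $\sigma(e)$ |
| link to $u\in X$ | $1/K$ | $\lambda r(u)/K$ |
| other link | $1/K$ | $0$ |

Let $\mathbf D_w$ and $\mathbf A_\lambda$ be the resulting matrices, and let $\mathbf W_\lambda=\mathbf D_w^{-1}\mathbf A_\lambda$. This is a self-adjoint contraction in the weighted $2$-norm. For $t\in X$, put
$$F_t(\lambda)=\big(f(\mathbf W_\lambda)\mathbf D_w^{-1}\mathbf e_s\big)(t)=\big((z\mathbf D_w-\mathbf A_\lambda)^{-1}\mathbf e_s\big)(t).$$
At $\lambda=0$ the two parts decouple. As in (4), the leaves then carry the value
$$\beta_0=\frac1{w_{L_1}\big((1+1/K)z\phi_{L_1}-\phi_{L_1-1}\big)} .$$
The $v_j$ of Lemma 3.3 are bounded and $|\zeta_{a_1}(z)|\ge e^{-a_1\theta_1}$. Hence $|\beta_0|=\Omega(N^{-(1+\theta_1)/2})$. Differentiating the inverse gives
$$F_t'(0)=\beta_0\,y(t)/K .\tag{5}$$

*Numerical differentiation.* Let $\lambda_i=i/K^2$ for $|i|\le K^2$. By Markov's inequality, a degree-$K$ polynomial bounded by $1$ on this grid is bounded by $2$ on $[-1,1]$, as in [18]. Its derivative at $0$ is then at most $2K^2$. By duality, there are weights with $\sum|m_i|\le2K^2$ such that $P'(0)=\sum_im_iP(\lambda_i)$ for every polynomial $P$ of degree at most $K$.

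The $k$-th Chebyshev term of $F_t$ is a polynomial in $\lambda$ of degree at most $k$, bounded by $|c_k|$. Consequently,
$$F_t'(0)=\sum_im_iF_t(\lambda_i)+O(K^2N^{-2}).\tag{6}$$

*Removing weights and signs.* We combine a blow-up with a $2$-lift [19]. Let $b=2K^3$, and replace each node $u$ by $\{u\}\times\mathbb Z_b\times\{\pm\}$. Replace an edge of weight $w$ and signed weight $\tilde w$ by $bw$ perfect matchings that use distinct shifts of $\mathbb Z_b$. Exactly $b(w+\tilde w)/2$ of them preserve the last coordinate, and the others flip it. For $\lambda=\lambda_i$ these numbers are integers.

The result is a simple unweighted graph, and each query to it depends on at most one unknown sign. On vectors of the form $(u,l,\pm)\mapsto\pm x(u)$, its walk matrix acts as $\mathbf W_\lambda$. So $F_t(\lambda_i)$ equals $b$ times a signed sum, at $(t,0,+)$, of the normalized GP vectors from the $2b$ copies of $s$.

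Run the local algorithm for all $O(K^5)$ pairs of a grid point and a source, amplifying its success probability. By (5) and (6), this gives every $y(t)$ to error $O((K^9\epsilon+K^3N^{-2})/|\beta_0|)$. Take $\epsilon$ to be a small constant times $H|\beta_0|/K^9$. ∎

### 5.2 Hiding One Large Entry

Fix $0<\eta<(1-2\vartheta)/6$ and a large constant $L_0$. Choose $L=\frac23\log_cN-O(1)$ so that all balls of radius $L+L_0+1$ in $X$ induce trees. Put
$$\delta=c^{-L/4}N^{-\eta/2},\qquad H=N^{(1-2\vartheta)/6-\eta}.$$
Let $S_t$ be the sphere of radius $L$ about $t$. Let $\sigma(u\to v)$ be the product of the signs along the geodesic from $u$ to $v$.

Under the *null distribution*, all signs are independent and uniform. Under the distribution *planted at $t$*, first draw $\sigma$ and one extra sign $\sigma_0$ uniformly. Then draw the $r(u)$ independently, with mean $\delta\sigma_0\sigma(t\to u)$ for $u\in S_t$ and mean $0$ otherwise.

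**Lemma 5.3.** With probability $1-o(1)$, we have $|y(t)|\le H$ under the null distribution and $|y(t)|>3H$ under the distribution planted at $t$.

*Proof.* Given $\sigma$ and $\sigma_0$, the variance of $y(t)$ is $O(1)$ in both cases. The null mean is $0$, and $H\to\infty$. It remains to estimate the planted mean.

Let $\zeta$ solve $(d+1/K)z=\sqrt c(\zeta+1/\zeta)$ with $|\zeta|<1$. Then $|\zeta|=c^{-\vartheta/2}(1+O(1/K))$. Put $m=\zeta/\sqrt c$. Within distance $L+L_0$ of $t$, define
$$g(u)=\sigma(t\to u)\,\frac{m^{\operatorname{dist}(t,u)}}{1/m-m},$$
and set $g=0$ elsewhere. This is the truncated Green function of the signed tree.

The vector $\mathbf G^{-1}g-\mathbf e_t$ is supported at distances $L+L_0$ and $L+L_0+1$, and has Euclidean norm $O(|\zeta|^{L+L_0})$. So $g-\mathbf G\mathbf e_t$ obeys the same norm bound. By the Cauchy–Schwarz inequality, for $L_0$ large,
$$\Big|\sum_{u\in S_t}\mathbf G(t,u)\sigma(t\to u)\Big|\ge c^{L/2}|\zeta|^L\big(\Omega(1)-O(|\zeta|^{L_0})\big)=\Omega(c^{L(1-\vartheta)/2}).$$
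The planted mean is $\pm\delta$ times this sum. Its modulus is $\Omega(HN^{\eta/2})$. ∎

The next lemma is the core of the lower bound. The query budget is linear in $N$, so the algorithm can see many cycles, and the birthday argument used for welded trees [20] does not apply. We control fourth moments instead.

**Lemma 5.4.** There is a constant $c_\eta>0$ with the following property. For every adaptive algorithm with at most $c_\eta N$ sign queries, there is a node $t$ such that the transcripts under the null and planted distributions have total variation distance $o(1)$.

*Proof.* We bound the Kullback–Leibler divergence, averaged over $t$. We may condition on the algorithm's coins and assume that it never repeats a query. Let $\mathcal F$ be the transcript. All expectations are under the null distribution.

*The likelihood ratio.* The queried edges split the ball of radius $L$ about $t$ into components. For a component $C$, let $v_C$ be its node nearest to $t$. Let $n_C$ count the nodes $u\in C\cap S_t$ for which $r(u)$ was queried, and let $Z_C=\sum\sigma(v_C\to u)r(u)$ over these nodes.

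Given $\mathcal F$, the signs $\sigma_0\sigma(t\to v_C)$ are independent and uniform. With $\beta=\operatorname{artanh}\delta$, the likelihood ratio of the transcript is therefore
$$\prod_C\frac{\cosh(\beta Z_C)}{(\cosh\beta)^{n_C}} .$$
The sum $\sum_C(Z_C^2-n_C)$ is the conditional expectation, given $\mathcal F$, of
$$\sum_{u\ne u'\in S_t}\sigma(t\to u)\sigma(t\to u')r(u)r(u').$$
It thus has mean zero. From $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ we get
$$\mathrm{KL}(\text{null}\,\|\,\text{planted at }t)\le\frac{\beta^4}{12}\,\mathbb E\sum_CZ_C^4 .\tag{7}$$

*Martingales on branches.* For a directed edge $e=(u,v)$ and $0\le j\le L$, let $Y_{e,j}=\sum_x\sigma(v\to x)r(x)$. The sum is over nodes $x$ at distance $j$ from $v$ whose geodesic from $v$ avoids $u$. Let $Z_{e,j}=\mathbb E[Y_{e,j}\mid\mathcal F]$. This is the sum of those terms whose signs have all been queried.

As the queries proceed, these conditional expectations form a martingale starting at $0$. Let $q_{e,j}$ be the sum of its squared increments. Burkholder's inequality [21] says that, for such a martingale, $\mathbb EZ^4$ and $\mathbb Eq^2$ agree up to absolute constant factors. Put $B_j=\sum_e\mathbb Eq_{e,j}^2$. We claim that
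$$B_j=O\big(Nc^{(1+\eta)j}\big).\tag{8}$$

Fix a large constant $k$, and set $c_\eta=c^{-k}$. For $j<k$, we have $q_{e,j}=O(1)$ and (8) is immediate. Now let $j+k\le L$, and let $e'=(u',v')$ range over the edges at depth $k$ in the branch below $v$. Then
$$Z_{e,j+k}=\mathbb E[\tilde Z\mid\mathcal F],\qquad\tilde Z=\sum_{e'}\sigma(v\to v')Z_{e',j}.$$
Enlarge the filtration by revealing the edge signs in the top $k$ levels of the branch at time zero. In this filtration, $\tilde Z$ is the final value of a martingale starting at $0$. Its summands depend on disjoint sets of the remaining signs, so a query changes at most one summand. Its squared increments therefore sum to $\sum_{e'}q_{e',j}$. Jensen's inequality and two applications of Burkholder's inequality give
$$\mathbb Eq_{e,j+k}^2\le O(1)\cdot\mathbb E\Big(\sum_{e'}q_{e',j}\Big)^2,\tag{9}$$
with a constant independent of $k$.

*Using expansion.* Let $\bar q(v')$ be the sum of $q_{e',j}$ over all edges $e'$ entering $v'$. Let $\mathbf A_k$ be the distance-$k$ matrix of $X$. The inner sum in (9) is at most $(\mathbf A_k\bar q)(v)$.

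We have $\mathbf A_k=c^{k/2}(U_k-c^{-1}U_{k-2})(\mathbf A/2\sqrt c)$, where $U_k$ is the Chebyshev polynomial of the second kind. Its eigenvalues thus have modulus at most $2kc^{k/2}$, except on the constant vector and the bipartition vector, where the modulus is $dc^{k-1}$.

The vector $\bar q$ is supported on nodes touched by a query, and there are at most $2c^{-k}N$ of these. Its squared projection onto the two exceptional vectors is therefore at most a $4c^{-k}$ fraction of its squared norm. Hence, for every transcript,
$$\sum_v(\mathbf A_k\bar q)(v)^2\le O(k^2c^k)\sum_v\bar q(v)^2 .$$
Summing (9) over $e$ gives $B_{j+k}\le C_1k^2c^kB_j$, where $C_1$ depends only on $c$. Choosing $k$ with $C_1k^2\le c^{\eta k}$ proves (8).

*Averaging over $t$.* If $v_C\ne t$, then $Z_C=Z_{e,j}$, where $e$ enters $v_C$ from the direction of $t$ and $j=L-\operatorname{dist}(t,v_C)$. A given pair $(e,j)$ arises for at most $c^{L-j}$ choices of $t$. If $v_C=t$, then $Z_C=c^{-1}\sum_eZ_{e,L}$, summed over the edges entering $t$.

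By (7) and (8), the average divergence is
$$O\Big(\frac{\beta^4}N\sum_{j\le L}c^{L-j}B_j\Big)=O\big(\delta^4c^{(1+\eta)L}\big)=O(N^{-\eta}).$$
Average over the coins, choose the best $t$, and apply Pinsker's inequality. ∎

*Proof of Theorem 5.1.* By Lemma 5.3, solving the sign problem to error $H$ distinguishes the null distribution from every planted one. By Lemma 5.4, this takes $\Omega(N)$ queries. Comparing with Lemma 5.2 as $N\to\infty$ gives
$$\frac1\kappa\le\frac{1+\theta_1}2-\frac{1-2\vartheta}6+\eta .$$
Let $\kappa\downarrow\kappa_f$, $\theta_1\downarrow\theta_f$ and $\eta\downarrow0$. ∎

**Corollary 5.5.** For every $p\in[1.334,2)$, there is a real rational GP function with $p_f=p<\kappa_f$.

*Proof.* Let $\theta=2/p-1$ and $z=\mathrm ih(\theta)$. Convexity of $\sinh$ gives $h(\theta)\le2\theta h(1/2)<0.3531$. For $c=13$, the semi-minor axis of $E_{a,1/2}$ is
$$\frac{\sqrt{13}}{14}\big(13^{1/4}-13^{-1/4}\big)>0.3533 .$$
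So Theorem 5.1 applies to $1/(z-x)$ with some $\vartheta<1/2$. On the real line, the real and imaginary parts of this function are rational functions with poles $\pm z$. Both have output exponent $p$, and at least one has a larger query exponent. ∎

## 6 Generalization to Degree-$K$ Expansions

We now return to the form of the bound in [1]. For $1\le\kappa<2$, let $b^*(\kappa)$ be the infimum of all $b$ with the following property. Every polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ can be computed at cost $O(b^K\epsilon^{-\kappa})$, with a constant independent of $K$, $\epsilon$ and the polynomial.

**Theorem 6.1.** Let $\theta=2/\kappa-1$.

1. For $1\le\kappa<2$, we have $b^*(\kappa)\ge R(\theta)^\kappa$.
2. For $1\le\kappa\le5/4$, equality holds. In particular, $b^*(1)=1+\sqrt2$ and $b^*(5/4)\approx1.70$.
3. For $1.334\le\kappa<2$, the inequality is strict.

The lower bounds hold even for algorithms that handle only the polynomials $T_K$.

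*Proof.* (1) Suppose that $b<R(\theta)^\kappa$ is achievable. Choose $a>0$ and $\theta'<\theta$ so that $z=\mathrm i\sinh(\theta'a)/\cosh a$ lies on $\partial\mathcal B_R$ with $R>b^{1/\kappa}$.

On $H_{a,L}$, the leaf value of $T_k(\mathbf W)\delta_s$ must be $O((b^k/w_L)^{1/\kappa})$. Otherwise the algorithm could not list all the leaves when required. Summing the Chebyshev series of $1/(z-x)$ gives
$$x_L(z)=O(w_L^{-1/\kappa})=O(e^{-a(1+\theta)L}).$$
But Lemma 3.3 gives $|x_L(z)|=\Theta(e^{-a(1+\theta')L})$, a contradiction.

(2) Let $\kappa>1$ and $b>R(\theta)^\kappa$. Choose $\theta'\in(\theta,1)$ with $R(\theta')<b^{1/\kappa}$. Since $\theta\ge3/5$, Lemma 3.1 shows that the interior of $\mathcal B_{b^{1/\kappa}}$ contains $\Omega_{\theta'}\cup\mathcal L_{1/2}$. The polynomial is bounded by $b^{K/\kappa}$ there. Theorem 4.3 gives time
$$\tilde O\big((b^{K/\kappa}/\epsilon)^{2/(1+\theta')}\big)=O(b^K\epsilon^{-\kappa}).$$

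For $\kappa=1$, the unit disc lies in $\mathcal B_{1+\sqrt2}$. The Taylor coefficients therefore have absolute sum $S\le(K+1)(1+\sqrt2)^K$. Ordinary Push with threshold $\rho$ takes time $O((K+1)/\rho)$ and has error at most $(K+1)S\rho$. This proves the claim.

(3) Suppose that equality holds. Take $\theta'$ slightly above $\theta$, let $f(x)=1/(\mathrm ih(\theta')-x)$, and fix $R(\theta)<R_1<R_2<R(\theta')$.

While $\epsilon R_2^k<1$, compute $T_k(\mathbf W)\delta_s$ to error $\epsilon R_2^k$, at cost $O((R_1/R_2)^{\kappa k}\epsilon^{-\kappa})$. For larger $k$, the zero vector already has this accuracy. Amplifying the success probabilities and summing the Chebyshev series gives $f(\mathbf W)\delta_s$ to error $O(\epsilon)$. Thus $\kappa_f\le\kappa$.

Theorem 5.1 with $c=13$ now gives
$$\frac{1+\theta}2\le\frac{1+\theta'}2-\frac{1-2\vartheta}6 .$$
By the proof of Corollary 5.5, $\vartheta$ stays bounded away from $1/2$ as $\theta'\downarrow\theta$. This is a contradiction. ∎

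## 7 Further Related Work

**Functional calculus of Markov operators.** The lenses $\mathcal L_\omega$ are the regions produced by Stein's interpolation between the $\ell_2$ and $\ell_1$ spectra [22]. The map $q$ in Section 4 is an algorithmic use of that argument. The sharper two-point method behind Lemma 3.2 goes back to Liskevich and Perelmuter [10]; see also [11]. These works give norm bounds, which limit the size of a GP vector but do not locate its large entries.

**Waves and inference on graphs.** The use of a refocusing wave to defeat local exploration originates in the welded tree problem [20]. The likelihood calculation in Lemma 5.4 is of the kind used for broadcasting on trees [23]. Recurrence (9) is what allows us to apply it to an adaptive algorithm that reads a constant fraction of the input.

## 8 Conclusion

We determined the optimal randomized exponent of local GP computation for every function holomorphic near $\mathcal L_{1/2}$, and the optimal base for degree-$K$ expansions when $1\le\kappa\le5/4$. The stability assumption of ChebyPush therefore cannot be removed without an exponential loss, whose rate is now known in this range. PageRank and heat kernel PageRank are unaffected, since both have exponent $1$.

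Two questions remain open. We do not determine $\kappa_f$ when $\omega_f<1/2$. We also do not locate the exact threshold below which $p_f$ alone guarantees $\kappa_f=p_f$; our results place it between $4-2\sqrt2$ and $1.334$.
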